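# Choice Bandits: Competing with Every Exploration Plan

Claude

*Autonomous unpublished manuscript*

## A Organization

Agarwal, Johnson and Agarwal [1, Theorem 2] prove that under any generalized Condorcet choice (GCC) model, their algorithm WBA, given a parameter $C\ge\Delta_{\min}^{-4}$, has expected regret

$$O\left(\frac{n^2\log n}{\Delta_{\min}^2}+\frac{n\,\Delta_{\max}}{\Delta_{\min}^2}\log(TC)\right).$$

We improve this theorem with one algorithm, Winner Outbets All (WOA), which knows neither the gaps nor the horizon.

- Its regret is $O\big(\sum_{i\ne i^*}\Delta_i^{-1}\log T+n/\Delta^2\big)$ at every horizon. Here the $\Delta_i$ are the pairwise gaps and $\Delta=\min_i\Delta_i\ge\Delta_{\min}$.
- It competes in finite time with every *cover*, meaning every weighting of choice sets that is sufficient to rule out the suboptimal arms. The coefficient of $\log T$ is the cost of the cover, with no constant factor lost. The remainder depends on how spread out the cover is, rather than on the number of choice sets.
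- Its asymptotic coefficient is therefore the smallest that can be guaranteed in terms of the playable choice probabilities. It is exactly optimal on every instance when $k=n$, and for every $k$ under the dueling regret of [1].

The second guarantee shows that large sets reduce the order of the regret. On natural probit and uniform-noise instances, the coefficient of WOA is smaller than that of any consistent pairwise algorithm by factors of order $\sqrt{\log k}$ and $k$, respectively, and the additive term stays polynomial.

Section B reviews earlier work and Section C defines covers. Section D proves the lower bound (Theorem 1), Section E a concentration inequality, and Section F the regret bound (Theorem 2). Section G shows that the additive term is nearly tight in the number of sets (Theorem 3). Sections H and I treat specific choice models and the dueling regret. Section J proves a duality fact used throughout.

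## B Related Work

Table 1 compares the closest regret bounds.

| Problem | Paper | Coefficient of $\log T$ | Other terms |
|---|---|---|---|
| Dueling bandits | [2] | Exactly optimal (known horizon) | $o(\log T)$ |
| Dueling bandits | [3] | $O(H)$ | $O(H)$ |
| Choice bandits | [1], with $C=\Delta_{\min}^{-4}$ | $O(n\Delta_{\max}/\Delta_{\min}^2)$ | $\tilde O(n^2/\Delta_{\min}^2)$ |
| **Choice bandits** | **Theorem 2(a)** | $O(H)$ | $O(n/\Delta^2)$ |
| **Choice bandits** | **Corollary 1** | $C(\eta)+\varepsilon$, for every cover $\eta$ | $\Gamma(\eta)^{1+\gamma}\,\mathrm{poly}(n/(\varepsilon\Delta))$ |

Table 1: Here $H=\sum_{i\ne i^*}1/\Delta_i$, and $C(\eta)$ and $\Gamma(\eta)$ are defined in Section C. The first two rows concern the dueling regret with $k=2$.

**Choice bandits:** The model and the use of anchors, rounds and active arms come from [1]. We also recall, without having verified it, an extended version with a lazier variant of WBA whose leading term is a sum of inverse gaps. We therefore do not claim the order $H\log T$ alone as new.

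**Dueling and multi-dueling bandits:** Coefficients of order $H$ are known for pairs [3] and for subsets whose feedback is governed by a preference matrix [4]. The multinomial logit (MNL) model is studied in [5]. These results do not use the extra information that a general choice model can place in large sets.

**Instance-optimal structured bandits:** Our covering program is the Graves–Lai program [6] for this problem. General algorithms attain such programs when rewards are observed, under regularity conditions [7, 8]. Wagenmaker and Foster [9] give finite-time guarantees and lower bounds on the cost of learning an optimal allocation, and Theorem 3 is in their spirit. These works target the optimal allocation, which by Theorem 3 forces an additive term exponential in $k$ here. Our main contribution is the simultaneous comparison with all covers, including those that can be learned at polynomial cost.

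**Winner identification:** Identification under GCC models is studied in [10]. Knockout tournaments with lengthening matches go back to [11]. Wang and Ding [12] combine tournaments with the screening and replacement of an incumbent.

**Betting and sampling tools:** Fact 1 is an instance of the known duality between minimal divergence and optimal betting [13, 14]. Our mixture over pairwise bets is a universal portfolio [15], analysed as in [16]. Solving a linear program on randomly drawn columns is studied in [17], and harmonic sample allocations appear in [18].

## C Problem Setup and Covers

Let $2\le k\le n$. A choice model $\mathbf P$ assigns a distribution $P_S=(P_{i|S})_{i\in S}$ to each nonempty $S\subseteq[n]$. It is GCC if some arm $i^*$, the generalized Condorcet winner (GCW), is the unique mode of $P_S$ whenever $i^*\in S$. A set is *playable* if $|S|\le k$.

In trial $t$ the learner selects a playable set $S_t$ and observes a draw from $P_{S_t}$. Write $S^+=S\cup\{i^*\}$. The regret of [1] is $R(T)=\sum_{t\le T}r(S_t)$, where

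$$r(S)=\sum_{i\in S}\big(P_{i^*|S^+}-P_{i|S^+}\big)=|S^+|\,P_{i^*|S^+}-1 .$$

Thus $0\le r(S)\le|S|$, and $r(S)=0$ only for $S=\{i^*\}$.

For playable $S\ni i^*$ and $i\in S\setminus\{i^*\}$, let
$$\Delta_{i|S}=\frac{P_{i^*|S}-P_{i|S}}{P_{i^*|S}+P_{i|S}},$$
and let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values. Put $\Delta_i=\Delta_{i|\{i^*,i\}}=r(\{i^*,i\})$, $\Delta=\min_i\Delta_i$ and $H=\sum_{i\ne i^*}1/\Delta_i$. Then $n/2\le H\le n/\Delta$. Logarithms are natural, and $d(\cdot,\cdot)$ is the Bernoulli KL divergence.

**Information.** For a distribution $p$ on $S$ and $i\in S$, define
$$K_i(p)=\min\{KL(p,q): q\text{ is a distribution on }S\text{ with }q_i=\max\nolimits_jq_j\}.$$
Let $K_i(S)=K_i(P_S)$ if $i\in S$, and $K_i(S)=0$ otherwise. By Fact 1, $K_i\le\log2$.

**Prices.** If $|S|=k$ and $i^*\notin S$, then $r(S)$ depends on an unplayable set, and no learner can estimate it. We therefore define the price $\bar r(S)=r(S)$ if $S^+$ is playable, and $\bar r(S)=k$ otherwise. Always $r\le\bar r$, with equality when $k=n$.

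**Covers.** Let $\mathcal S=\{S:2\le|S|\le k\}$. A *cover* is a vector $\eta\in[0,\infty)^{\mathcal S}$ with $\sum_S\eta_SK_i(S)\ge1$ for every $i\ne i^*$. Define
$$C(\eta)=\sum_S\eta_S\,\bar r(S),\qquad c^*(\mathbf P)=\min_{\text{covers }\eta}C(\eta).$$
For example, $K_i(\{i^*,i\})=d_i:=d(\frac{1+\Delta_i}2,\frac12)\in[\Delta_i^2/2,\Delta_i^2]$. Covering each arm by its pair with $i^*$ gives
$$c^*(\mathbf P)\le c_{\rm pair}:=\sum_{i\ne i^*}\Delta_i/d_i\in[H,2H].$$

Let $\pi$ be the distribution on $\mathcal S$ that picks a uniform size and then a uniform set of that size. Define
$$\|\eta\|=\sum_S\eta_S,\qquad D(\eta)=\max_S\frac{\eta_S}{\pi(S)},\qquad\Gamma(\eta)=k\max\{D(\eta)\|\eta\|^2,\ \Delta^{-2}\}.$$
Every cover has $D(\eta)\ge\|\eta\|\ge1$. A cover that is spread evenly can have polynomial $\Gamma$ even when $|\mathcal S|$ is exponential (Section H.1).

## D Proof of Lower Bound (Theorem 1)

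Call an algorithm *strongly consistent* if $\mathbf E[R(T)]=o(T^\alpha)$ for every $\alpha>0$ and every GCC model.

**Theorem 1.** *For every strongly consistent algorithm and every GCC model $\mathbf P$,*
$$\liminf_{T\to\infty}\frac{\mathbf E[R(T)]}{\log T}\ge\min_{\text{covers }\eta}\ \sum_S\eta_S\,r(S).$$
*If $k=n$, the right side is $c^*(\mathbf P)$. If $k<n$, it is $c^*(\mathbf P)$ for a GCC model that agrees with $\mathbf P$ on all playable sets.*

Hence no bound that depends only on playable sets, as the bound of [1] does, can have a coefficient below $c^*(\mathbf P)$ at any $\mathbf P$. We use the standard change of measure. Let $N_S(t)$ count the plays of $S$ up to trial $t$.

**Lemma 1** ([19, 20]). *Let $\mathbf P,\mathbf P'$ be choice models, $\sigma$ a bounded stopping time, and $Z\in[0,1]$ a function of the history up to $\sigma$. Then*
$$\sum_S\mathbf E_{\mathbf P}[N_S(\sigma)]\,KL(P_S,P'_S)\ge d(\mathbf E_{\mathbf P}Z,\mathbf E_{\mathbf P'}Z).$$

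*Proof of Theorem 1.* Suppose the lower limit is finite. Since $r>0$ on $\mathcal S$, it is attained along a sequence of horizons on which $\mathbf E[N_S(T)]/\log T$ has a finite limit $\eta_S$ for each $S\in\mathcal S$. It suffices to show that $\eta$ is a cover.

Fix $i\ne i^*$ and $\xi\in(0,1)$. For $S\ni i$, let $q^S$ attain $K_i(P_S)$, and let $\nu^S$ give $i$ twice the mass of each other arm of $S$. Put $P'_S=(1-\xi)q^S+\xi\nu^S$, and leave the sets without $i$ unchanged. Then $\mathbf P'$ is GCC with GCW $i$, and $KL(P_S,P'_S)\le K_i(S)-\log(1-\xi)$.

Let $Z=N_{\{i\}}(T)/T$. By consistency, $\mathbf E_{\mathbf P}Z$ and $1-\mathbf E_{\mathbf P'}Z$ are $o(T^{\alpha-1})$ for every $\alpha>0$. Lemma 1 and the inequality $d(x,y)\ge(1-x)\log\frac1{1-y}-\log2$ give
$$\sum_{S\in\mathcal S}\eta_S\big(K_i(S)-\log(1-\xi)\big)\ge1.$$
Letting $\xi\to0$ shows that $\eta$ is a cover.

For the last claim, let $i^*$ win with probability one in every unplayable set containing it. This makes $r=\bar r$ and leaves the covers unchanged. $\square$

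## E A Concentration Inequality for Estimated Bets

A *bet against $j$* on $S\ni j$ is a function $b:S\to[0,2]$ whose mean is at most $1$ under every distribution for which $j$ is a mode. Write $\langle p,\log b\rangle=\sum_yp_y\log b(y)$. Fact 1 shows that the maximum of this quantity over bets against $j$ is $K_j(p)$, and gives an explicit maximizer $b^{p,j}$.

Fix $\beta\in(0,1)$. The following subroutine estimates bets and prices on random sets and assembles them into a plan.

**Plan$(a,u)$**, for an arm $a$ and an integer $u\ge1$. Put
$$B=\lceil u^\beta\rceil,\qquad N=\lceil\sqrt u\rceil,\qquad\lambda=\log(2nu),\qquad\delta_v=\sqrt{8kv\lambda/B}.$$

1. Draw $S^1,\dots,S^B$ independently from $\pi$. Play $S^v$ exactly $\lceil B/v\rceil$ times. If $S^v\cup\{a\}$ is playable, play it a further $\lceil B/v\rceil$ times. Play each pair $\{a,j\}$ exactly $B$ times. Hats denote the empirical distributions of these batches.
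2. Set $\tilde\Delta_j=(\hat P_{a|\{a,j\}}-\hat P_{j|\{a,j\}})_++\delta_1$. Set $\tilde r_v=|S^v\cup\{a\}|\,\hat P_{a|S^v\cup\{a\}}-1+k\delta_v$ if $S^v\cup\{a\}$ is playable, and $\tilde r_v=k$ otherwise.
3. For $j\in S^v\setminus\{a\}$, with $\hat p=\hat P_{S^v}$, set
$$b_{vj}=(1-\tfrac1u)\,b^{\hat p,j}+\tfrac1u,\qquad g_{vj}=\langle\hat p,\log b_{vj}\rangle-\lambda\delta_v.$$
If this gives $g_{vj}<0$, or if $j\notin S^v$, use $b_{vj}\equiv1$ and $g_{vj}=0$.
4. Return the sets, the bets and an optimal $x$ for the program
$$\min_{x,z\ge0}\ \sum_vx_v\tilde r_v+\sum_{j\ne a}\frac{8z_j}{\tilde\Delta_j}\quad\text{subject to}\quad\sum_vx_vg_{vj}+z_j\ge1\ \ (j\ne a),\qquad\sum_vx_v\le N.\tag{E.1}$$

The slack $z_j$ is the evidence against $j$ that the plan leaves to pairwise comparisons. Whatever the data, $b_{vj}$ is a bet against $j$ when $j\in S^v$, and $|\log b_{vj}|\le\log(2u)\le\lambda$.

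**Lemma 2.** *In Plan$(i^*,u)$, with probability at least $1-(2nu)^{-5}$, the following hold for all $v$ and all $j\neq i^*$:*
$$\Delta_j\le\tilde\Delta_j\le\Delta_j+2\delta_1,\qquad\bar r(S^v)\le\tilde r_v\le\bar r(S^v)+2k\delta_v,$$
$$K_j(S^v)-3\lambda\delta_v\le g_{vj}\le\langle P_{S^v},\log b_{vj}\rangle.$$

*Proof.* For $m$ samples from a distribution on at most $k$ points, Hoeffding's inequality and a union bound over subsets give $\Pr(\|\hat p-p\|_1>\delta)\le2^ke^{-m\delta^2/2}$. For $m\ge B/v$ and $\delta=\delta_v$ this is at most $2^k(2nu)^{-4k}\le(2nu)^{-6}$. There are at most $2B+n\le2nu$ batches. So, with the stated probability, the batches indexed by $v$ have $\ell_1$ error at most $\delta_v$, and the pair batches have error at most $\delta_1$. The bounds on $\tilde\Delta_j$ and $\tilde r_v$, and the upper bound on $g_{vj}$, follow directly.

For the lower bound on $g_{vj}$, assume $j\in S^v$, and let $p=P_{S^v}$ and $b'=(1-\frac1u)b^{p,j}+\frac1u$. Concavity of the logarithm and $K_j\le1$ give $\langle p,\log b'\rangle\ge K_j(p)-1/u$. Since $b'$ is a bet,
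$$K_j(\hat p)\ge\langle\hat p,\log b'\rangle\ge K_j(p)-1/u-\lambda\delta_v.$$
Concavity likewise gives $g_{vj}\ge K_j(\hat p)-1/u-\lambda\delta_v$. Finally, $\lambda\delta_v\ge4/\sqrt u\ge2/u$. $\square$

## F Proof of Regret Bound for WOA

WOA keeps one resumable *routine* for each arm. An outer loop decides which routine runs.

**Routine of arm $a$.** For each $j\ne a$, the routine stores a number $Y_j$ and the counts $m_j^+$ and $m_j^-$ of *regular duels* that $a$ has won and lost against $j$. All start at zero. The wealth against $j$ is
$$W_j=e^{Y_j}\int_0^1(1+\zeta)^{m_j^+}(1-\zeta)^{m_j^-}\,d\zeta.$$
The routine proceeds in blocks $\ell=1,2,\dots$. Let $u(\ell)$ be the largest power of two not exceeding $\ell$. Block $\ell$ has three steps.

1. If $\ell=u(\ell)$, call Plan$(a,\ell)$. Otherwise keep the current plan.
2. Make $N=\lceil\sqrt{u(\ell)}\rceil$ *planned trials*. In each, independently play $S^v$ with probability $x_v/N$, and $\{a\}$ with the remaining probability. When $y$ is chosen from $S^v$, add $\log b_{vj}(y)$ to $Y_j$ for every $j\neq a$.
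3. Run $\lceil e^\ell\rceil$ *rounds*. Arm $j\ne a$ is *active* in a round if $W_j<\ell^2e^\ell$ at its start. Play one regular duel $\{a,j\}$ for each active $j$. If no arm is active, play $\{a\}$ once.

**Outer loop.** Stage $s=1,2,\dots$ has two steps.

1. Run a knockout tournament on $[n]$, giving a bye when the number of survivors is odd. A match at level $h=1,2,\dots$ is decided by the majority of $h4^s$ duels, with ties broken arbitrarily. The winner $a$ is the *anchor*.
2. Resume the routine of $a$. After each regular duel with an arm $j$, play *audit duels* $\{a,j\}$ for as long as the lead of $a$ over $j$ is below $2^{-s}m$. Here $m$ counts their regular and audit duels in this stage, and the lead is wins minus losses in those duels. The stage ends once $n4^s$ audit duels have been played in it.

Audit duels do not change any wealth. Up to trial $T$, the linear programs have $O(n+\log T)$ variables, and $\mathcal S$ is never enumerated.

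**Theorem 2.** *Let $\mathbf P$ be any GCC model, $T\ge1$ and $L=1+\lfloor\log T\rfloor$. With implied constants depending only on $\beta$, WOA satisfies both of the following.*

*(a)*
$$\mathbf E[R(T)]=O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac n{\Delta^2}\Big).$$

*(b) For every cover $\eta$,*
$$\mathbf E[R(T)]\le C(\eta)\log T+O\Big(\big(H\,\Gamma(\eta)^{1/4}L^{1-\beta/4}+nL^\beta\big)\log^{3/2}(2nL)+\frac n{\Delta^2}\Big).$$

*In particular, $\limsup_{T\to\infty}\mathbf E[R(T)]/\log T\le c^*(\mathbf P)$.*

Part (a) alone implies both the GCC bound and the MNL bound of [1, Theorem 2].

The proof rests on four lemmas. The first two concern a run of unlimited length.

**Lemma 3** (Stages reached). $\sum_s4^s\Pr(\text{stage }s\text{ begins})=O(\Delta^{-2})$.

**Lemma 4** (Regret under wrong anchors). *The routines of the arms $a\ne i^*$ incur total expected regret $O(n/\Delta^2)$.*

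For the output of Plan$(i^*,u)$, define the expected evidence per block and the cost per block by
$$\mu_{j,u}=\sum_vx_v\langle P_{S^v},\log b_{vj}\rangle,\qquad\Phi_u=\sum_vx_v\bar r(S^v)+\sum_{j\ne i^*}\frac4{\Delta_j}(1-\mu_{j,u})_+.$$

**Lemma 5** (Regret under the right anchor). *In the first $T$ trials, the routine of $i^*$ incurs expected regret at most*
$$\sum_{\ell=1}^L\mathbf E[\Phi_{u(\ell)}]+O\big((nL^\beta+HL^{3/4})\log(2L)+n/\Delta^2\big).$$

**Lemma 6** (Cost of a plan). *We have $\mathbf E[\Phi_u]=O(H)$. Moreover, for every cover $\eta$,*
$$\mathbf E[\Phi_u]\le C(\eta)+O\big(H\,\Gamma(\eta)^{1/4}u^{-\beta/4}\log^{3/2}(2nu)\big).$$

*Proof of Theorem 2.* Level $h$ of a tournament has at most $n2^{1-h}$ matches, so the tournament of stage $s$ uses at most $4n4^s$ duels. The stage has at most $n4^s$ audit duels, and every duel has regret at most $2$. By Lemmas 3 and 4, all trials outside the routine of $i^*$ therefore cost $O(n/\Delta^2)$ in expectation.

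For (a), substitute the first bound of Lemma 6 into Lemma 5. Since $n\le2H$, the total is $O(HL+n/\Delta^2)$, and $H\le n/\Delta^2$.

For (b), use the first bound of Lemma 6 for block 1, and the second for the other $L-1\le\log T$ blocks. Since $u(\ell)>\ell/2$, we have $\sum_{\ell\le L}u(\ell)^{-\beta/4}=O(L^{1-\beta/4})$. The term $HL^{3/4}\log(2L)$ is absorbed because $\Gamma(\eta)\ge1$. $\square$

The remainder in (b) can be exchanged for a term independent of $T$.

**Corollary 1.** *Let $\gamma>0$ and $1/(1+\gamma)<\beta<1$. For every cover $\eta$, every $\varepsilon\in(0,1]$ and every $T$,*
$$\mathbf E[R(T)]\le(C(\eta)+\varepsilon)\log T+\Gamma(\eta)^{1+\gamma}\,\mathrm{poly}\big(n/(\varepsilon\Delta)\big),$$
*where the polynomial depends only on $\beta$ and $\gamma$.*

*Proof.* Let $\theta_1=\frac1{4(1+\gamma)}<\frac\beta4$ and $\theta_2=\frac{1-\beta}2$. The remainder in (b) is $O(nH\Gamma(\eta)^{1/4}L^{1-\theta_1}+n^2L^{1-\theta_2}+n/\Delta^2)$. Apply $AL^{1-\theta}\le\varepsilon L/2+(2A/\varepsilon)^{1/\theta}$ to the first two terms. This inequality follows by considering whether or not $L^\theta\ge2A/\varepsilon$. $\square$

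### F.1 Proof of Lemma 3

Let $s_0$ be the least $s\ge1$ with $2^{-s}\le\Delta/2$, so that $4/\Delta^2\le4^{s_0}\le16/\Delta^2$. The stages $s\le s_0$ contribute $O(\Delta^{-2})$.

Suppose that stage $s\ge s_0$ begins. By Hoeffding's inequality, $i^*$ loses the tournament with probability at most $\sum_he^{-h4^s\Delta^2/2}\le2e^{-4^s\Delta^2/2}$.

If $i^*$ wins, its lead over $j$ follows a fresh $\pm1$ random walk with drift $\Delta_j$. Extend these walks indefinitely, and let $X$ count the pairs $(j,m)$, $m\geq1$, for which walk $j$ is below $m\Delta/2$ after $m$ steps. The law of $X$ does not depend on $s$, and
$$\mathbf E X\le n\sum_{m\ge1}e^{-m\Delta^2/8}\le8n/\Delta^2.$$
Each audit duel is triggered by a different such pair. The stage can therefore end only if $X\ge n4^s$. Thus the stages after $s_0$ contribute at most
$$\sum_{s\ge s_0}4^{s+1}\big(2e^{-4^s\Delta^2/2}+\Pr(X\ge n4^s)\big)=O(\Delta^{-2}+\mathbf EX/n)=O(\Delta^{-2}).\qquad\square$$

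### F.2 Proof of Lemma 4

The regret of one call to Plan is at most
$$2k\sum_{v\le B}\lceil B/v\rceil+2nB=O(nB\log(2B)).\tag{F.1}$$
So steps 1 and 2 of block $\ell$ cost $O(n\ell^2)$. A round costs at most $2n$, and entering block $\ell\ge2$ requires at least $e^{\ell-1}$ completed rounds. Hence a started routine with $\rho$ completed rounds has incurred regret $O(n(1+\rho))$. We count the completed rounds of a routine $a\ne i^*$ in two groups.

*Rounds in which $i^*$ is inactive.* From the moment the routine starts, $W_{i^*}$ is a nonnegative supermartingale with initial value $1$. Indeed, a planned trial multiplies it by $1$ or by a bet against the true mode. For each fixed $\zeta$, a regular duel with $i^*$ multiplies the integrand by a factor of mean $1-\zeta\Delta_a\le1$. By Ville's inequality, the conditional expected number of inactive rounds is at most $\sum_\ell\lceil e^\ell\rceil/(\ell^2e^\ell)\le4$.

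*Rounds in which $i^*$ is active.* Each contains a regular duel with $i^*$. Within stage $s$, every such duel except possibly the last is followed by a finished, possibly empty, audit. These audits finish at distinct values of $m$ at which the lead of $a$ is at least $2^{-s}m$. The lead has negative drift. Given the start of the stage and its anchor, the expected number of these regular duels is thus at most $1+\sum_{m\ge1}e^{-m4^{-s}/2}\le1+2\cdot4^s$.

Each stage starts at most one routine. The total expected regret is therefore $O(n)\sum_s4^s\Pr(\text{stage }s\text{ begins})$, and Lemma 3 applies. $\square$

### F.3 Proof of Lemma 5

Only blocks $\ell\le L$ can begin by trial $T$. Steps 1 and 2 use no data from rounds, audits, tournaments or other routines. We may therefore generate them in advance for all $\ell\le L$, whether or not these blocks are reached.

By (F.1), the calls to Plan cost $O(nL^\beta\log(2L))$ in total. The planned trials of a block have expected regret at most $\mathbf E\sum_vx_v\bar r(S^v)$. It remains to bound the regular duels.

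Let $Y_{j,\ell}$ be the value of $Y_j$ after step 2 of block $\ell$, and set
$$Z_j=\max_{\ell\le L}\,(\ell+2\log\ell-Y_{j,\ell})_+.$$
Given all the plans, $Y_{j,L}$ is a sum of at most $2L^{3/2}$ independent terms, each at most $\log(2L)$ in absolute value. Block $\ell$ contributes mean $\mu_{j,u(\ell)}$. Doob's $L^2$ inequality gives
$$\mathbf EZ_j\le\sum_{\ell\le L}\mathbf E(1-\mu_{j,u(\ell)})_++2\log L+3L^{3/4}\log(2L).\tag{F.2}$$

Put $m_j=m_j^++m_j^-$ and $\Lambda_j=m_j^+\log(1+\Delta_j)+m_j^-\log(1-\Delta_j)$, with $0\log0=0$. Let $\xi=1/(m_j+1)$, and restrict the integral defining $W_j$ to $\zeta\in(1-\xi)\Delta_j+[0,\xi]$. There $1\pm\zeta\ge(1-\xi)(1\pm\Delta_j)$, so
$$\log W_j\ge Y_j+\Lambda_j-1-\log(m_j+1).$$

Arm $j$ was active just before its last regular duel, and that duel raised $\Lambda_j$ by at most $\log2$. At trial $T$ we thus have $\Lambda_j\le Z_j+2+\log(m_j+1)$. This also holds if $m_j=0$. Each regular duel adds $d_j$ to $\Lambda_j$ in conditional expectation. By Jensen's inequality,
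$$d_j\mathbf Em_j\le\mathbf EZ_j+2+\log(1+\mathbf Em_j).$$
Now use $\log(1+x)\le\log(2/d_j)+d_jx/2$ and $d_j\ge\Delta_j^2/2$. The expected regret of the regular duels with $j$ is
$$\Delta_j\mathbf Em_j\le\frac4{\Delta_j}\Big(\mathbf EZ_j+2+\log\frac4{\Delta_j^2}\Big).$$
Summing over $j$ and inserting (F.2) proves the lemma. $\square$

### F.4 Proof of Lemma 6

Let $\mathcal G$ be the event of Lemma 2, and let $V$ be the value of (E.1). Always $\Phi_u\le kN+4H(1+N\lambda)$, so the complement of $\mathcal G$ contributes $O(H/u)$ to $\mathbf E\Phi_u$.

On $\mathcal G$, the feasible point $x=0$, $z\equiv1$ shows that $V\le8H$. The returned solution has $\mu_{j,u}\ge\sum_vx_vg_{vj}\ge\max\{0,1-z_j\}$. Hence $\Phi_u\le V+4H\le12H$ on $\mathcal G$, which proves the first claim. If also $2\delta_1\le\Delta$, then $8/\tilde\Delta_j\ge4/\Delta_j$, and so
$$\Phi_u\le V\quad\text{on }\mathcal G.\tag{F.3}$$

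Fix a cover $\eta$, and write $D=D(\eta)$, $\Gamma=\Gamma(\eta)$ and $\epsilon=(\Gamma/B)^{1/4}$. It suffices to prove $\mathbf E\Phi_u\le C(\eta)+O(H\epsilon\lambda^{3/2})$. If $2\delta_1>\Delta$, then $\epsilon^4\ge k/(\Delta^2B)>1/(32\lambda)$. In that case, and when $\epsilon\ge1$, the first claim is enough.

Assume therefore that $2\delta_1\le\Delta$ and $\epsilon<1$. Then $1\le D\le\Gamma<B$, so $M=\lceil D/\epsilon^2\rceil$ satisfies $M\le\min\{B,2D/\epsilon^2\}$. We imitate $\eta$ on the first $M$ sampled sets. Let $x'_v=0$ for $v>M$, and define
$$x'_v=\frac{\eta_{S^v}}{M\pi(S^v)}\ \ (v\le M),\qquad X=\sum_vx'_v,\qquad G_j=\sum_vx'_vK_j(S^v).$$
Then $\mathbf EX=\|\eta\|$ and $\mathbf E\sum_vx'_v\bar r(S^v)=C(\eta)$. The variable $G_j$ is an average of $M$ independent variables in $[0,D]$ with common mean $\kappa_j\ge1$. Its variance is at most $D\kappa_j/M$, so
$$\mathbf E(1-G_j)_+\le\mathbf E|1-G_j/\kappa_j|\le\sqrt{D/M}\le\epsilon.$$

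If $X\le N$, then $x'$ is feasible for (E.1) with $z'_j=(1-\sum_vx'_vg_{vj})_+$. If $X>N$, we use $V\le8H$. By Lemma 2, on $\mathcal G$,
$$V\le\sum_vx'_v\bar r(S^v)+2k\delta_MX+\sum_{j\ne i^*}\frac8{\Delta_j}\big((1-G_j)_++3\lambda\delta_MX\big)+8H\,\mathbb 1[X>N].$$
The right side is nonnegative on every outcome. Taking expectations and applying Markov's inequality gives
$$\mathbf E[V\mathbb 1_{\mathcal G}]\le C(\eta)+(2k+24H\lambda)\,\delta_M\|\eta\|+8H\epsilon+8H\|\eta\|/N.$$
Finally, $\delta_M^2\|\eta\|^2\le16\lambda kD\|\eta\|^2/(\epsilon^2B)\le16\lambda\epsilon^2$ and $\|\eta\|/N\le\sqrt{\Gamma/u}\le\epsilon$. Together with (F.3), $k\le2H$ and $1/u\le\epsilon$, this proves the second claim. $\square$

## G Proof of Lower Bound on the Additive Term (Theorem 3)

Every $S\in\mathcal S$ has $\bar r(S)\ge\Delta_{\min}/2$. Indeed, when $S^+$ is playable, $r(S)$ is a sum of $|S^+|-1$ terms that are each at least $\Delta_{\min}/|S^+|$. An optimal cover therefore has $\|\eta\|\le4n/\Delta_{\min}^2$ and $\Gamma(\eta)\le|\mathcal S|\,\mathrm{poly}(n/\Delta_{\min})$. So Corollary 1 attains $c^*+\varepsilon$ with an additive term $|\mathcal S|^{1+\gamma}$ times a polynomial, for any fixed $\gamma>0$.

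The next theorem shows that the exponent cannot go below $1$, even if a constant factor is conceded in the leading term.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $3\le k<n$ with $k-1$ dividing $n-1$, and put $Q=\binom{n-2}{k-2}$. Let $A\ge1$ and $0<\varepsilon\le c/A$ satisfy $\varepsilon^2Q\ge8n\log Q$. If an algorithm guarantees*
$$\mathbf E[R(T)]\le A\,c^*(\mathbf P)\log T+G$$
*for all $T$ and all GCC models with $\Delta_{\min}\ge\varepsilon$, then $G\ge c\,\varepsilon Q$.*

Here $Q\ge|\mathcal S|/n^3$, because $k\le(n+1)/2$.

*Proof.* Take $c\le1/4$, and assume $G\le\varepsilon Q$. The hypotheses give $Q\ge3$, and then $Q\ge8n/\varepsilon^2\ge5A$. Set $T=\lceil\exp(\varepsilon^2Q/n)\rceil$, so that $T\ge Q^8$ and $\varepsilon^2Q/n\le\log T\le2\varepsilon^2Q/n$.

Let $\omega=\frac{1+\varepsilon}{1-\varepsilon}$. Let $\mathbf P^1$ choose arms in proportion to the weights $(\omega,1,\dots,1)$. For $i\ge2$, obtain $\mathbf P^i$ by raising weight $i$ to $\omega^2$. These models have $\Delta_{\min}\ge\varepsilon$ and $c^*\le2n/\varepsilon$. The expected regret on each is thus at most $5A\varepsilon Q\le\varepsilon Q^2$.

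Call a trial *costly* if $S_t\ne\{1\}$. Under $\mathbf P^1$, a costly trial has regret at least $\varepsilon$. Let $\sigma$ be the earlier of $T$ and the time of the $\lfloor Q/2\rfloor$-th costly trial. Let $M$ count the costly trials up to $\sigma$. We claim that $\mathbf E_1M\ge c_1Q$ for a universal $c_1>0$.

Let $\mathcal E=\{M<\lfloor Q/2\rfloor\}$. The claim is clear if $\Pr_1(\mathcal E)<1/2$, so suppose otherwise. On $\mathcal E$, the set $\{1\}$ is played at least $T/2$ times, and under $\mathbf P^i$ each such play costs $\varepsilon$. Hence $\Pr_i(\mathcal E)\le2Q^2/T\le T^{-1/2}$, and
$$d(\Pr\nolimits_1(\mathcal E),\Pr\nolimits_i(\mathcal E))\ge\tfrac14\log T-\log2\ge\tfrac18\log T.$$
For $i\in S\setminus\{1\}$ and $p_i=P^1_{i|S}$,
$$KL(P^1_S,P^i_S)=\log\big(1+p_i(\omega^2-1)\big)-p_i\log\omega^2\le p_i(\omega^2-1-\log\omega^2).$$
So $\sum_{i\ge2}KL(P^1_S,P^i_S)=O(\varepsilon^2)$ for every $S$, and the sum vanishes for $S=\{1\}$. Summing Lemma 1 over $i$ gives $\frac{n-1}8\log T\le O(\varepsilon^2)\,\mathbf E_1M$, which proves the claim.

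Now partition $\{2,\dots,n\}$ uniformly at random into groups of size $k-1$. Call each group together with arm 1 a *planted set*. Modify $\mathbf P^1$ so that arm 1 always wins in planted sets. The new model is GCC with $\Delta_{\min}\ge\varepsilon$, and costly trials still have regret at least $\varepsilon$. By Fact 1, weight $1/\log2$ on each planted set is a cover, so the new model has $c^*\le2n$.

A given set is planted with probability at most $1/Q$. Couple the runs on $\mathbf P^1$ and on the new model until a planted set is played. The run on $\mathbf P^1$ is independent of the partition. Given that run, with probability at least $1/2$ none of its first $M$ costly sets is planted. Some partition therefore has expected regret at least $c_1\varepsilon Q/2$.

The assumed guarantee bounds this regret by $4A\varepsilon^2Q+G$. Hence $G\ge(c_1/2-4c)\varepsilon Q$, and $c=\min\{1/4,c_1/10\}$ suffices. $\square$

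## H Results for Specific Choice Models

### H.1 The Best Set Size and Random Utility Models

Let $\Delta^{(s)}_{\min}$ and $\Delta^{(s)}_{\max}$ be the extremes of $\Delta_{i|S}$ over sets of size exactly $s$. The coefficient in [1] combines the worst gaps over all sizes. WOA adapts to the best size at polynomial cost.

**Corollary 2.** *For every GCC model and every $T$, WOA satisfies*
$$\mathbf E[R(T)]\le4n\min_{2\le s\le k}\frac{\Delta^{(s)}_{\max}}{(\Delta^{(s)}_{\min})^2}\,\log T+\mathrm{poly}(n/\Delta_{\min}),$$
*where the polynomial depends only on $\beta$.*

*Proof.* Fix $s$, and let $A=2/\big(\binom{n-2}{s-2}(\Delta^{(s)}_{\min})^2\big)$. Put $\eta_S=A/P_{i^*|S}\le sA$ on the sets of size $s$ that contain $i^*$, and zero elsewhere. For such a set and $i\in S\setminus\{i^*\}$, Fact 1(ii) and Pinsker's inequality give $K_i(S)\ge P_{i^*|S}(\Delta^{(s)}_{\min})^2/2$. So $\eta$ is a cover.

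Since $r(S)\le2(s-1)P_{i^*|S}\Delta^{(s)}_{\max}$, its cost is at most $4(n-1)\Delta^{(s)}_{\max}/(\Delta^{(s)}_{\min})^2$. Also $\|\eta\|\le D(\eta)\le sAk\binom ns\le2kn^2/\Delta_{\min}^2$. Apply Corollary 1 with $\varepsilon=1$ and $\gamma=1/\beta$. $\square$

As an application, give $i^*$ utility $\varepsilon$ and all other arms utility $0$, and let the arm with the largest utility plus i.i.d. noise win. Suppose $i^*$ wins a set of size $s$ with probability $p_s=1/s+h_s\varepsilon+o(\varepsilon)$. By symmetry,
$$\Delta^{(s)}_{\min}=\Delta^{(s)}_{\max}=\frac{sp_s-1}{(s-2)p_s+1}=\frac{s^2h_s}{2(s-1)}\,\varepsilon+o(\varepsilon).$$
For $\varepsilon$ sufficiently small in terms of $k$, Corollary 2 gives the following coefficients.

- **Standard Gaussian noise (probit):** Differentiating the density gives $h_s=\mathbf E[\max_{j\le s}Z_j]/s=\Theta(\sqrt{\log s}/s)$, where the $Z_j$ are independent standard normals. The coefficient is $O(n/(\varepsilon\sqrt{\log k}))$.
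- **Uniform noise on $[0,1]$:** Here $p_s=\varepsilon+(1-\varepsilon^s)/s$, so $h_s=1$. The coefficient is $O(n/(\varepsilon k))$.

In both models $H=\Theta(n/\varepsilon)$, and pairs of suboptimal arms have $K_i=0$. By Theorem 1 with $k=2$, every strongly consistent algorithm that plays only pairs and singletons has coefficient $\Omega(n/\varepsilon)$.

### H.2 The MNL Model

Under MNL, large sets save at most a factor of two, however unequal the weights are.

**Proposition 1.** *For every MNL model with a unique best arm, every cover satisfies $\sum_S\eta_Sr(S)\ge c_{\rm pair}/2$. In particular, $c_{\rm pair}/2\le c^*\le c_{\rm pair}$. The constant $1/2$ is best possible for each $k\ge3$.*

*Proof.* Write $P_{i|S}=w_i/w(S)$, with $w_{i^*}=1$. Fix $S\in\mathcal S$ and $i\in S\setminus\{i^*\}$. Put $x=w_i$, $m=w(S)-x$ and $J=(1+x)d_i$. We claim that $K_i(S)\le2J/(m+x+1)$.

Suppose $m\ge1$, and let $\theta=m/(m+1)\ge1/2$. Raising the weight of $i$ to $1$ makes it a mode, so
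$$(m+x)K_i(S)\le(m+x)\,d\Big(\frac x{m+x},\frac1{m+1}\Big)=\int_x^1\log\Big(1+\theta\,\frac{1-z}z\Big)dz.$$
The identity follows by differentiating in $x$. At $\theta=1/2$ the integral equals $J$. Since $\log(1+\theta t)/\theta$ is nonincreasing in $\theta$, the integral is at most $2\theta J$. The claim follows from $\theta\le(m+x)/(m+x+1)$.

If $m\le x$, then $K_i(S)=0$. If $x<m<1$, raising the weight of $i$ to $m$ gives $K_i(S)\le d(\frac x{m+x},\frac12)\le d_i\le2J/(m+x+1)$.

Now $\Delta_i/d_i=(1-x)/J$ and $w(S^+)\le m+x+1$. Hence
$$\sum_{i\ne i^*}\frac{\Delta_i}{d_i}K_i(S)\le2\sum_{i\in S}\frac{1-w_i}{w(S^+)}=2r(S).$$
Multiplying by $\eta_S$ and summing over $S$ proves the inequality.

For sharpness, take weights $1,1-\xi,\xi,\dots,\xi$. Cover arm 2 with $\{1,2\}$, and each arm $i\ge3$ with $\{2,i\}$, whose price is $1/2$ when $k\ge3$. As $\xi\to0$, both $K_i(\{2,i\})$ and $d_i$ tend to $\log2$, and $\Delta_i\to1$. Letting $n\to\infty$ and then $\xi\to0$ sends $C(\eta)/c_{\rm pair}$ to $1/2$. $\square$

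## I Results for Additional Notion of Regret

The paper [1] also considers the dueling regret $r_{\rm DB}(S)=\sum_{i\in S\setminus\{i^*\}}\Delta_i$, which depends only on playable sets. To treat it, use $\tilde r_v=\sum_{j\in S^v\setminus\{a\}}\tilde\Delta_j$ in Plan.

Lemma 2 then holds with $r_{\rm DB}$ in place of $\bar r$. The proofs of Theorem 2 and of the inequality in Theorem 1 use only three further properties of the regret: it lies in $[0,|S|]$, it vanishes exactly at $\{i^*\}$, and it equals $\Delta_j$ on $\{i^*,j\}$. All three hold for $r_{\rm DB}$. Both results therefore hold with $r=\bar r=r_{\rm DB}$. For every $k$ and every GCC model, WOA then satisfies
$$\lim_{T\to\infty}\frac{\mathbf E[R_{\rm DB}(T)]}{\log T}=\min_{\text{covers }\eta}\ \sum_S\eta_S\,r_{\rm DB}(S),$$
and no strongly consistent algorithm has a smaller coefficient.

## J Technical Fact

**Fact 1.** *Let $p$ be a distribution on $S$, and let $i\in S$.*

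*(i) Every bet $b$ against $i$ has $\langle p,\log b\rangle\le K_i(p)$. Let $\tau$ solve $\tau-p_i=\sum_{y\ne i}(p_y-\tau)_+$. Equality holds for the bet*
$$b^{p,i}(i)=p_i/\tau,\qquad b^{p,i}(y)=\max\{1,p_y/\tau\}\quad(y\ne i).$$
*In particular, $K_i(p)\le\log2$.*

*(ii) If $p_j>p_i$, then $K_i(p)\ge(p_i+p_j)\,d\big(\frac{p_j}{p_i+p_j},\frac12\big)$.*

*Proof.* Let $q$ have mode $i$ and finite $KL(p,q)$. Jensen's inequality gives
$$\langle p,\log b\rangle-KL(p,q)\le\log\sum_yq_yb(y)\le0,$$
which is the first claim.

The function $\tau\mapsto\tau-p_i-\sum_{y\ne i}(p_y-\tau)_+$ is continuous, strictly increasing and unbounded, and equals $-1$ at $0$. So $\tau$ exists, is unique and is positive. For $b=b^{p,i}$ we have $\sum_{y\ne i}(b(y)-1)=1-b(i)\le1$, so $b\le2$. For any $q$ with mode $i$,
$$\sum_yq_yb(y)=1+\sum_{y\ne i}(b(y)-1)(q_y-q_i)\le1,$$
so $b$ is a bet.

Now set $q_i=\tau$ and $q_y=\min\{p_y,\tau\}$ for $y\neq i$. This is a distribution with mode $i$, and $b=p/q$ on the support of $p$. Thus $K_i(p)\le KL(p,q)=\langle p,\log b\rangle$.

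For (ii), apply (i) to the bet that equals $2p_y/(p_i+p_j)$ for $y\in\{i,j\}$ and $1$ elsewhere. $\square$

## References

[1] Arpit Agarwal, Nicholas Johnson, and Shivani Agarwal. Choice Bandits. In *NeurIPS*, 2020.

[2] Junpei Komiyama, Junya Honda, Hisashi Kashima, and Hiroshi Nakagawa. Regret Lower Bound and Optimal Algorithm in Dueling Bandit Problem. In *COLT*, 2015.

[3] Aadirupa Saha and Pierre Gaillard. Versatile Dueling Bandits: Best-of-both-World Analyses for Online Learning from Preferences. arXiv:2202.06694, 2022.

[4] S Akash, Pratik Gajane, and Jawar Singh. Best-of-Both-Worlds Multi-Dueling Bandits: Unified Algorithms for Stochastic and Adversarial Preferences under Condorcet and Borda Objectives. arXiv:2603.18972, 2026.

[5] Aadirupa Saha and Aditya Gopalan. Combinatorial Bandits with Relative Feedback. In *NeurIPS*, 2019.

[6] Todd L. Graves and Tze Leung Lai. Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

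[7] Richard Combes, Stefan Magureanu, and Alexandre Proutiere. Minimal Exploration in Structured Stochastic Bandits. In *NeurIPS*, 2017.

[8] Kefan Dong and Tengyu Ma. Asymptotic Instance-Optimal Algorithms for Interactive Decision Making. In *ICLR*, 2023.

[9] Andrew Wagenmaker and Dylan J. Foster. Instance-Optimality in Interactive Decision Making: Toward a Non-Asymptotic Theory. In *COLT*, 2023.

[10] Björn Haddenhorst, Viktor Bengs, and Eyke Hüllermeier. Identification of the Generalized Condorcet Winner in Multi-dueling Bandits. In *NeurIPS*, 2021.

[11] Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with Noisy Information. *SIAM Journal on Computing*, 23(5), 1994.

[12] Pu Wang and Yao-Xiang Ding. Tree-Guided Identify-Then-Exploit: A Unified Framework of Best Arm Identification and Regret Minimization for Dueling Bandits. arXiv:2606.01799, 2026.

[13] Junya Honda and Akimichi Takemura. An Asymptotically Optimal Bandit Algorithm for Bounded Support Models. In *COLT*, 2010.

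[14] Peter Grünwald, Rianne de Heide, and Wouter Koolen. Safe Testing. *Journal of the Royal Statistical Society, Series B*, 86(5), 2024.

[15] Thomas M. Cover. Universal Portfolios. *Mathematical Finance*, 1(1), 1991.

[16] Avrim Blum and Adam Kalai. Universal Portfolios With and Without Transaction Costs. *Machine Learning*, 35(3), 1999.

[17] Yi-Chun Akchen and Velibor V. Mišić. Column-Randomized Linear Programs: Performance Guarantees and Applications. arXiv:2007.10461, 2020.

[18] Peter L. Bartlett, Victor Gabillon, and Michal Valko. A Simple Parameter-Free and Adaptive Approach to Optimization under a Minimal Local Smoothness Assumption. In *ALT*, 2019.

[19] Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models. *Journal of Machine Learning Research*, 17(1), 2016.

[20] Aurélien Garivier, Pierre Ménard, and Gilles Stoltz. Explore First, Exploit Next: The True Shape of Regret in Bandit Problems. *Mathematics of Operations Research*, 44(2), 2019.
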